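# A TIGHT LOWER BOUND FOR RECURSIVE PIVOTING RULES

Claude

*Autonomous unpublished manuscript*

Call a pivoting rule *recursive* if it fixes a nonbasic variable at zero, solves the resulting subproblem completely in the same manner, and only then releases the variable. Bland's Rule II, the Edmonds–Fukuda rule and Random-Facet are of this kind. We construct nondegenerate linear programs with $m$ equations on which, from a specified basis, every recursive rule needs $\exp(\Omega(\sqrt m))$ pivots, however its choices are made. For nondegenerate programs with a finite optimum, this is best possible up to the constant in the exponent.

**1. Recursive pivoting rules.** We study linear programs of the form

$$\text{maximize } x_0\quad\text{subject to}\quad Ax=b,\qquad x_e\ge 0\ \ (e\in E),\tag{1.1}$$

where $|E|=n$ and $A$ has $m+1$ independent rows, one of which defines $x_0$. Every basis leaves $d=n-m$ variables nonbasic. We assume throughout that the optimum is finite and that every feasible basis is nondegenerate. Feasible bases may then be identified with *vertices*.

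The objective row of the tableau at a vertex reads $x_0+\sum_e y_ex_e=\text{constant}$, summed over the nonbasic variables. A variable with $y_e<0$ is a *candidate*. A simplex pivot brings a candidate into the basis and strictly increases $x_0$. A *path* is a sequence of one or more vertices joined by such pivots.

For $S\subseteq E$, call a vertex *$S$-optimal* if all variables in $S$ are nonbasic and every candidate belongs to $S$. Such a vertex solves the subproblem in which the variables of $S$ are fixed at zero. A path is an *$S$-run* if $S$ is nonbasic all along it, its final vertex is $S$-optimal, and it is a concatenation of zero or more *steps* of two kinds:

(i) a *call*, which is an $(S\cup\{e\})$-run for some $e\notin S$;

(ii) a *forced pivot*, whose entering variable is the only candidate outside $S$.

The definition is well founded because $|S|\le d$. A pivoting rule is *recursive* if the paths that it generates are $\emptyset$-runs. Nothing is assumed about the selection of $e$ in (i). The rule may use magnitudes, memory and random numbers, and it may inspect every vertex before making its first pivot.

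Random-Facet, due to Kalai [11] and in dual form to Matoušek, Sharir and Welzl [16], is recursive: it draws $e$ at random from the nonbasic variables outside $S$. So is the Edmonds–Fukuda rule [8], [17], which prefers the candidate that left the basis most recently. There $e$ is the variable outside $S$ that has been nonbasic longest, the initial nonbasic variables being ordered arbitrarily.

An earlier example is Rule II of Bland [5]. To solve the subproblem of $S$, it forms the set $D$ of candidates outside $S$, pivots on any $k\in D$, and solves the subproblem of $S\cup(D\setminus\{k\})$ in the same way. It repeats such rounds until $D$ is empty. (It also discards redundant rows, which does not affect the pivots.)

*Observation* 1.1. Rule II is recursive, however the variables $k$ are chosen.

PROOF. Note first that if $S''\subseteq S'$, then an $S'$-run ending at an $S''$-optimal vertex is an $S''$-run. Indeed, we can remove the elements of $S'\setminus S''$ one at a time, each time regarding the whole path as a single call.

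We show by induction on the number of pivots that Rule II, applied to $S$, produces an $S$-run. Let $D_i$ and $k_i$ belong to round $i$, and put $S_i=S\cup(D_i\setminus\{k_i\})$. Round $i$ consists of a pivot that is forced for $S_i$, followed by an $S_i$-run. Suppose that the first $i-1$ rounds form an $S_{i-1}$-run. They end at an $(S_i\cup\{k_i\})$-optimal vertex, and $S_i\cup\{k_i\}=S\cup D_i\subseteq S_{i-1}$. So they form a call for $S_i$, and the first $i$ rounds form an $S_i$-run. The last round ends at an $S$-optimal vertex, so the whole path is an $S$-run. ∎

Bland pointed out that Rule II leaves choices open, and deferred the study of its computational properties. Random-Facet later showed that random choices make a recursion of this type subexponential, with $n^{O(1)}\exp(O(\sqrt{m\log n}))$ pivots in expectation [11], [16]. Our main result is that informed choices cannot do much better. Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers.

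THEOREM 1.2. *For every $d\ge1$ there are a bounded nondegenerate program $Q_d$ of form* (1.1), *with $m=d^2$, $n=d^2+d$ and rational data of length polynomial in $d$, and a vertex of $Q_d$ from which every recursive rule makes at least $F_{\lceil d/2\rceil}$ pivots. From the same vertex, Bland's least-index Rule* I *reaches the optimum in $2d-1$ pivots if the variables are suitably numbered.*

THEOREM 1.3. *From every vertex of a nondegenerate program* (1.1) *with a finite optimum there is an $\emptyset$-run with at most $m\exp(\pi\sqrt{2m/3})$ pivots.*

Adjoining equations $x_e=1$ in new variables extends the lower bound to values of $m$ that are not squares. Hence the shortest recursive path has worst-case length $\exp(\Theta(\sqrt m))$.

For Random-Facet alone, Matoušek [15] proved a lower bound of $\exp(\Omega(\sqrt n))$ using abstract objective functions. The best published bound known to us on actual linear programs has exponent $n^{1/3}$, up to logarithmic factors [7]. Those results concern the expectation under one particular way of choosing, whereas Theorem 1.2 holds for every sequence of choices. Lower bounds for other classes of rules appear in [3], [4], [6]. The recent disproof of the polynomial Hirsch conjecture (see the account in [2]) gives a superpolynomial bound for all rules. No bound obtained in that way can exceed $n^{O(\log d)}$, since simplex paths of that length always exist [12], [13].

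**2. The best choices.** The proof of Theorem 1.3 uses the device of Kalai [12] and Kalai and Kleitman [13] of selecting the facet with the highest optimum.

PROOF OF THEOREM 1.3. Let $S$ be nonbasic at a vertex $v$. Call a basic variable *active* if it is nonbasic, together with $S$, at some vertex of larger objective value. Let $P(c,a)$ be the number of multisets of integers from $\{1,\dots,c\}$ with sum at most $a$. Then $P(0,a)=1$ for $a\ge0$, $P(c,a)=0$ for $a<0$, and

$$P(c,a)=P(c-1,a)+P(c,a-c)\qquad(c\ge1).$$

We claim that if $c=d-|S|$ and at most $a$ variables are active, then some $S$-run from $v$ has at most $P(c,a)-1$ pivots. We use induction on $c+a$. If $c=0$, then $v$ is $S$-optimal.

Otherwise let $C$ be the set of the $c$ nonbasic variables outside $S$. Choose $e\in C$ for which the subproblem of $S\cup\{e\}$ has the largest optimal value. By induction there is an $(S\cup\{e\})$-run from $v$ with at most $P(c-1,a)-1$ pivots. If it ends at an $S$-optimal vertex, we are done. If not, a forced pivot on $e$ leads to a vertex $w$.

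By the choice of $e$, all variables of $C$ are basic and inactive at $w$. So the $c$ variables outside $S$ that are nonbasic at $w$ were active at $v$, as were all variables active at $w$. Hence $a\ge c$, and at most $a-c$ variables are active at $w$. The run can be completed with at most $P(c,a-c)-1$ further pivots, which proves the claim.

Finally, $P(d,m)-1\le p(1)+\dots+p(m)$, where $p$ is the partition function, and $p(i)<\exp(\pi\sqrt{2i/3})$ by [1, Chapter 14]. ∎

**3. A family of linear programs.** The feasible region of $Q_d$ is a cube whose facets have been replaced by very flat pyramids. The sides of each pyramid are indexed by points at which a polynomial must be nonnegative.

Let $T_k=\{1,\dots,k\}$. For a polynomial $q$, let $M_k(q)$ be its mean value on $T_k$, and put $\psi_{kj}(t)=t^j-M_k(t^j)$. The program $Q_d$ is to maximize $\xi_d$ over all $\xi=(\xi_1,\dots,\xi_d)$ satisfying

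$$x_{k\sigma t}:=1-\sigma\xi_k+\sum_{j=1}^{k-1}\varepsilon^{kj}\,\psi_{kj}(t)\,\xi_{k-j}\ \ge\ 0\qquad(1\le k\le d,\ \ \sigma=\pm1,\ \ t\in T_k).\tag{3.1}$$

There are $d^2+d$ variables $x_{k\sigma t}$, and they determine $\xi$. Setting $x_0=\xi_d$ and eliminating $\xi$ gives a program (1.1) with $m=d^2$. For fixed $k$ and $\sigma$, the $k$ variables $x_{k\sigma t}$ form the *block* $(k,\sigma)$, whose *level* is $k$.

The starting point is $\xi=(0,\dots,0,-1)$. It is feasible, and it is the only point at which the whole block $(d,-1)$ vanishes, so it is a vertex.

We take $\varepsilon=1/K$, where $K=(d+1)!\,d^{d(d+1)}$. The data then have polynomial length, and we may reason as if $\varepsilon$ were infinitesimal. To see this, form the coefficient matrix of the affine functions $kx_{k\sigma t}$, $\xi_d$ and $1$. Each entry is a power of $\varepsilon$ times an integer of absolute value at most $d^d$. Each minor of order $d+1$ is therefore a polynomial in $\varepsilon$ with integer coefficients whose absolute values sum to at most $K$. If it is not identically zero, its sign at $1/K$ is that of its lowest-order term. By Cramer's rule, these signs determine the bases and the signs of all tableau entries.

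Accordingly we work in the ordered field $\mathbb Q(\varepsilon)$ with $\varepsilon$ a positive infinitesimal. The *order* of an element is its order of vanishing at $\varepsilon=0$. An element $z$ of nonnegative order has a rational value $\hat z$ at $\varepsilon=0$. We write $o(1)$ for any element of positive order, including zero.

Let $\xi$ be feasible. Induction on $k$ in (3.1) shows that each $\xi_k$ has nonnegative order and $|\hat\xi_k|\le1$, so $Q_d$ is bounded. Moreover, a variable of block $(k,\sigma)$ can vanish only if $\hat\xi_k=\sigma$. Let $k_1>\dots>k_r$ be the indices with $\hat\xi_k\ne0$, and put $k_{r+1}=0$. For $1\le a\le r$ define

$$\sigma_a=\operatorname{sign}\hat\xi_{k_a},\qquad \ell_a=k_a-k_{a+1},\qquad Z_a=\{t\in T_{k_a}:x_{k_a\sigma_at}=0\}.$$

LEMMA 3.1. *The program $Q_d$ is nondegenerate. At every vertex, $k_1=d$ and $|Z_a|=\ell_a$ for all $a$. Moreover, for $a<r$ the polynomial*

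$$g_a(t)=\sigma_{a+1}\prod_{z\in Z_a}(t-z)$$

*is nonnegative on $T_{k_a}$ and has positive mean there.*

PROOF. Let $\xi$ be feasible and $a<r$. Regard $x_{k_a\sigma_at}$ as a polynomial in $t$. For $j\ge1$, its coefficient of $t^j$ is $\varepsilon^{k_aj}\xi_{k_a-j}$. This has order exactly $k_a\ell_a$ when $j=\ell_a$, and larger order when $j>\ell_a$.

Divide the polynomial by the largest absolute value of its coefficients, and set $\varepsilon=0$. The result is a nonzero rational polynomial of degree at most $\ell_a$ that is nonnegative on $T_{k_a}$ and vanishes on $Z_a$. Hence $|Z_a|\le\ell_a$. If equality holds, its degree is $\ell_a$ and its leading coefficient has the sign of $\xi_{k_{a+1}}$, so it is a positive multiple of $g_a$. Its mean is then positive because $\ell_a<k_a$.

Also $|Z_r|\le k_r=\ell_r$. Thus at most $\sum_a\ell_a=k_1\le d$ variables vanish at $\xi$. At a vertex at least $d$ vanish, so equality holds throughout. ∎

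We call $B_a=(k_a,\sigma_a)$, $1\le a\le r$, the *blocks of the vertex*, and $B_r$ its *last block*. These are exactly the blocks containing nonbasic variables. The last block is the only one that is entirely nonbasic.

Next we compute the objective row. At a vertex we have an identity of affine functions

$$\xi_d+\sum_{a=1}^r\sum_{t\in Z_a}y_{at}\,x_{k_a\sigma_at}=\text{constant}.\tag{3.2}$$

For a polynomial $q$ put $Y_a(q)=\sum_{t\in Z_a}y_{at}\,q(t)$, and let $\mu_a=Y_a(1)$.

LEMMA 3.2. *At every vertex, $\mu_1=\sigma_1$, and $\mu_1,\dots,\mu_r$ are nonzero and alternate in sign. For every rational polynomial $q$ of degree less than $\ell_a$,*

$$Y_a(q)=\mu_a\big(M_{k_a}(q)+o(1)\big).\tag{3.3}$$

PROOF. Let $\theta_a=\sum_{c<a}k_c\ell_c$. We prove the lemma by induction on $a$, together with the assertion that $\mu_a$ has order $\theta_a$. Two remarks will be used. First, a polynomial $q$ of degree less than $\ell_a$ equals $M_{k_a}(q)$ plus a combination of the $\psi_{k_aj}$ with $1\le j<\ell_a$, so it suffices to check (3.3) for these. Second, once (3.3) is known, applying it to the Lagrange polynomials of $Z_a$ shows that every $y_{at}$ has order at least $\theta_a$.

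For $a=1$, the coefficient of $\xi_d$ in (3.2) gives $\mu_1=\sigma_1$. The coefficients of $\xi_{d-j}$ give $Y_1(\psi_{dj})=0$ for $1\le j<\ell_1$.

Let $a>1$. For $0\le j<\ell_a$, the blocks preceding $B_a$ contribute

$$G_j=\sum_{b<a}\varepsilon^{k_b(k_b-k_a+j)}\,Y_b(\psi_{k_b,\,k_b-k_a+j})$$

to the coefficient of $\xi_{k_a-j}$ in (3.2). The blocks following $B_a$ contribute nothing. Therefore

$$\sigma_a\mu_a=G_0,\qquad \varepsilon^{k_aj}\,Y_a(\psi_{k_aj})=-G_j\quad(1\le j<\ell_a).\tag{3.4}$$

Now $k_b(k_b-k_a)=\sum_{b\le c<a}k_b\ell_c\ge\theta_a-\theta_b$, with strict inequality unless $b=a-1$. So the term of $G_j$ with index $b$ has order at least $\theta_a+k_bj$, and strictly more if $b<a-1$. Since $k_b>k_a$, it follows from (3.4) that $Y_a(\psi_{k_aj})$ has order greater than $\theta_a$ for $1\le j<\ell_a$.

It remains to evaluate the term $b=a-1$ of $G_0$. Write $k=k_{a-1}$, $\ell=\ell_{a-1}$ and $g=g_{a-1}$. Both $\psi_{k\ell}$ and $\sigma_ag$ are monic of degree $\ell$, and $g$ vanishes on $Z_{a-1}$. By induction,

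$$Y_{a-1}(\psi_{k\ell})=Y_{a-1}(\psi_{k\ell}-\sigma_ag)=-\sigma_a\mu_{a-1}\big(M_k(g)+o(1)\big).$$

Hence (3.4) gives

$$\mu_a=-\varepsilon^{k\ell}\mu_{a-1}\big(M_k(g)+o(1)\big).$$

By Lemma 3.1, $M_k(g)>0$. So $\mu_a$ has order $\theta_a$ and sign opposite to $\mu_{a-1}$, and (3.3) follows. ∎

Call the block $B_a$ *positive* or *negative* according to the sign of $\mu_a$.

**4. The lower bound.** For a block $B$ of level $k$ and a set $S$ of variables, consider the nonzero rational polynomials that are nonnegative on $T_k$ and vanish at every $t$ whose variable lies in $B\cap S$. Let $\delta_B(S)$ be the least degree of such a polynomial. It is zero if $B\cap S=\emptyset$. Multiplying by the square of a linear factor shows that

$$\delta_B(S\cup\{e\})\le\delta_B(S)+2.\tag{4.1}$$

*Observation* 4.1. If $B_a$ is a negative block of an $S$-optimal vertex, then $\ell_a\le\delta_{B_a}(S)$. In particular $B_a$ meets $S$.

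PROOF. Otherwise a polynomial $q$ attaining $\delta_{B_a}(S)$ has degree less than $\ell_a\le k_a$. Its mean on $T_{k_a}$ is then positive, so $Y_a(q)<0$ by (3.3). Hence $y_{at}<0$ for some $t\in Z_a$ with $q(t)>0$. This is a candidate outside $S$, a contradiction. ∎

Define the *floor* of $S$ by

$$f(S)=\min\{\operatorname{level}(B)-\delta_B(S):B\cap S\ne\emptyset\},\qquad f(\emptyset)=\infty.$$

LEMMA 4.2. (a) *If $S$ is nonbasic at two vertices whose last blocks are different and both of level at least $h$, then $f(S)\ge h$.*

(b) *If $e$ belongs to a block of level $k$, then $f(S\cup\{e\})\ge\min\{f(S),k\}-2$.*

(c) *If $S\neq\emptyset$, then the last block of an $S$-optimal vertex has level at least $f(S)$. If also $f(S)\ge1$, then no simplex pivot at that vertex changes the last block.*

PROOF. (a) A block $B$ meeting $S$ is a block of both vertices. At one of them it is not last, say $B=B_a$ with $a<r$. The polynomial $g_a$ shows that $\delta_B(S)\le\ell_a$. Hence $k_a-\delta_B(S)\ge k_{a+1}\ge h$.

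(b) This follows from (4.1).

(c) If $B_r$ meets $S$, then $k_r\ge f(S)$. If not, then $B_r$ is positive by Observation 4.1, and $r\ge2$ because $S\ne\emptyset$. By Lemma 3.2, $B_{r-1}$ is negative. So it meets $S$, and

$$k_r=k_{r-1}-\ell_{r-1}\ge k_{r-1}-\delta_{B_{r-1}}(S)\ge f(S).$$

Now let $f(S)\ge1$. If $B_r$ were negative, Observation 4.1 and $\ell_r=k_r$ would give $f(S)\le0$. So $\mu_r>0$. As $Z_r=T_{k_r}$, applying (3.3) to the Lagrange polynomials gives $y_{rt}=\mu_r(1/k_r+o(1))>0$ for all $t$. Thus $B_r$ contains no candidate. After any simplex pivot it is still entirely nonbasic, and so it is still the last block. ∎

Say that a path *changes the last block* if its first and final vertices have different last blocks. For $1\le h\le d$, call an $S$-run *$h$-high* if it changes the last block and both of these blocks have level at least $h$. Let $L(h)$ be the least number of pivots in an $h$-high $S$-run, taken over all $S$, with $L(h)=\infty$ if there is none. Clearly $L(h)\ge1$.

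LEMMA 4.3. *If $5\le h\le d$, then $L(h)\ge L(h-2)+L(h-4)$.*

PROOF. We may assume that $L(h)$ is finite. Among the $h$-high runs with $L(h)$ pivots, take an $S$-run with $|S|$ as large as possible, and divide it into steps. By Lemma 4.2(a), $f(S)\ge h$.

Consider a step that begins at a vertex $u$ whose last block has level at least $h'$, where $3\le h'\le h$. Let $e$ be the variable that the step fixes, if it is a call, or the entering variable, if it is a forced pivot. In either case $e$ is nonbasic at $u$, so its block has level at least $h'$. By Lemma 4.2(b),

$$f(S\cup\{e\})\ge h'-2\ge1.$$

If the step is a forced pivot, then $u$ is $(S\cup\{e\})$-optimal, and by Lemma 4.2(c) the step does not change the last block. If the step is a call, then it ends at an $(S\cup\{e\})$-optimal vertex, whose last block has level at least $h'-2$. Consequently, *if such a step changes the last block, it is an $(h'-2)$-high call*.

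Some step changes the last block. The first one that does so is an $(h-2)$-high call, by the above with $h'=h$. If it were the only such step, its two ends would have the same last blocks as the two ends of the whole run. It would then be an $h$-high run with at most $L(h)$ pivots and a larger fixed set, contrary to our choice.

So there is a second step that changes the last block. It begins with a last block of level at least $h-2\ge3$, and is therefore an $(h-4)$-high call. These two calls together contain at least $L(h-2)+L(h-4)$ pivots. ∎

PROOF OF THEOREM 1.2. Lemma 4.3 gives $L(h)\ge F_{\lceil h/2\rceil}$ by induction. The starting vertex has last block $(d,-1)$. An optimal vertex has no negative block, by Observation 4.1 with $S=\emptyset$, so by Lemmas 3.1 and 3.2 its only block is $(d,+1)$. Every $\emptyset$-run from the starting vertex is therefore $d$-high, and has at least $F_{\lceil d/2\rceil}$ pivots.

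It remains to exhibit the short path. For $1\le\ell\le d$ let

$$N_\ell^{\pm}=\{x_{d,\pm1,t}:t\le\ell\}\cup\{x_{k,+1,1}:k\le d-\ell\}.$$

The starting vertex has nonbasic set $N_d^-$. Suppose that $N_\ell^-$ is the nonbasic set of a vertex, where $\ell\ge2$. The polynomial $q(t)=(t-1)\cdots(t-\ell+1)$ is nonnegative on $T_d$ and positive at $\ell$. Since $\mu_1=-1$, (3.3) shows that $x_{d,-1,\ell}$ is a candidate. Pivot on it.

By Lemma 3.1 the leaving variable lies either in block $(d,-1)$ or in a block of level $d-\ell+1$. In the first case $\ell<d$, and the new vertex has $g_1(t)=q(t)(t-z)$ for some $z>\ell$. This is impossible, since then $g_1(\ell)<0$. In the second case, $g_1\ge0$ forces $\sigma_2=+1$. The leaving variable then has $t=1$, because $g_2\ge0$ or because its level is $1$. So the new nonbasic set is $N_{\ell-1}^-$.

The reflection $\xi_d\mapsto-\xi_d$ preserves the feasible region, reverses the objective, and exchanges $N_\ell^-$ with $N_\ell^+$. The sets $N_1^-$ and $N_1^+$ differ in one element, and the latter has the larger objective value. Hence

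$$N_d^-,\ \dots,\ N_1^-,\ N_1^+,\ \dots,\ N_d^+$$

is a path of $2d-1$ pivots to the optimum. No variable leaves the basis after entering it. Give the entering variables the lowest indices, in their order of entry. Each is then the nonbasic variable of least index when it enters, so Rule I follows this path. ∎

**5. Concluding remarks.** Handing the small subproblems to a better method does not rescue a recursive rule. Suppose that arbitrary paths to an $S$-optimal vertex, keeping $S$ nonbasic, are admitted as $S$-runs whenever $d-|S|\le c$, where $c<d$. In an $h$-high run, $S$ cannot meet the last blocks of both ends, since each would then have a higher level than the other. One of them therefore supplies at least $h$ nonbasic variables outside $S$, and $d-|S|\ge h$. So the proof of Lemma 4.3 remains valid for $h\ge c+5$, and at least $F_{\lceil(d-c)/2\rceil}$ pivots are still needed.

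Two ingredients of the construction are classical. The alternation in Lemma 3.2 plays the part of the reversals in the Klee–Minty cube [14]. The inequality (4.1) is the familiar reason why cyclic polytopes are neighborly [9]. In the Klee–Minty cube, a well-informed rule can fix the rapidly changing coordinates first. In $Q_d$, a vertex whose last block has high level offers no single nonbasic variable that would do this: by Lemma 4.2, fixing one more variable reaches at most two levels further down.

The lower bound depends on the requirement that every subproblem be completed. Rule I does not meet it, because a variable of high index that leaves the basis is held at zero ahead of those already fixed. Neither do the variants of Random-Facet that abandon a subproblem after collecting enough facets [10], [11]. Theorem 1.2 gives no lower bound for these rules. It also leaves open whether some other pivoting method is polynomial for all oriented matroid programs, the setting in which Rule II arose. It does exclude every method that specializes to a recursive simplex rule on real linear programs.
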